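\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\ty}{\tilde y}

\begin{document}
\title{Reed-Solomon Codes over Large Fields That Are Efficiently List Decodable up to Capacity from Insertions, Deletions and Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unique decoding of a $k$-dimensional Reed-Solomon (RS) code from deletions requires $2k-1$ surviving symbols. We show that $(1+\eps)k$ survivors suffice for efficient list decoding of suitable RS codes, even when the survivors are permuted and mixed with inserted symbols. For every fixed $\eps\in(0,1/2]$, we give a randomized construction of $[n,k]_q$ RS codes with $\log q=\poly(k)\log n$. With probability at least $1-1/n$ over the construction, a deterministic decoder does the following for every word $z$. It finds all codewords that share at least $\max\{(1+\eps)k,\eps|z|\}$ symbols with $z$, in any order, in time $|z|\cdot\poly(k,\log n)$. The list size is bounded in terms of $\eps$ alone. The same codes are uniquely decodable from $n-2k+1$ insertions and deletions, which is exactly the half-Singleton bound. The exponents of the polynomials depend on $\eps$ and are large.
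\end{abstract}

\section{Introduction}
A polynomial of degree less than $k$ is easily recovered from $k$ of its values if one knows where they were taken. Insertion and deletion (ins-del) errors, which occur for example in DNA storage, destroy this knowledge. The receiver sees field elements but not their positions.

\begin{definition}[Reed-Solomon codes]
Given distinct $\alpha_1,\dots,\alpha_n\in\F_q$, the $[n,k]_q$ RS code with evaluation vector $\alpha$ consists of the words $\bm c_f=(f(\alpha_1),\dots,f(\alpha_n))$ with $f\in\F_q[x]$ and $\deg f<k$.
\end{definition}

For unique decoding, the loss of positions costs every linear code a factor of two.

\begin{theorem}[Half-Singleton bound \cite{CGHL}]
If $k\ge2$ and $n\ge2k-1$, no $[n,k]_q$ linear code corrects more than $n-2k+1$ ins-del errors.
\end{theorem}

Some RS codes attain this bound \cite{CST23}. For $k=2$, Singhvi \cite{Sin} decoded such a code from $n-3$ deletions in linear time. His decoder reads the three surviving positions off a ratio that does not depend on the message, and he asked what could replace this ratio when $k>2$. To our knowledge, the published decoders that reach the bound for general $k$ take time $n^{\Omega(k)}$ \cite{FKZ}.

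\paragraph*{\textbf{Scope of this work}}
We give an efficient decoder for every dimension, and we show that list decoding removes the factor of two. The \emph{overlap} $\ov(f,z)$ is the size of the intersection of $\bm c_f$ and a word $z$, both viewed as multisets. If $z$ arises from $\bm c_f$ by insertions, deletions and a permutation, the overlap is at least the number of surviving symbols.

\begin{theorem}[Informal]\label{thm:informal}
Fix $\eps\in(0,1/2]$. There is a randomized construction of $[n,k]_q$ RS codes with $\log q=\poly(k)\log n$ for which the following holds with high probability. For every word $z$, only $O_\eps(1)$ messages $f$ satisfy $\ov(f,z)\ge\max\{(1+\eps)k,\eps|z|\}$, and they can all be found in time $|z|\cdot\poly(k,\log n)$.
\end{theorem}

Consider rate $R$, a fraction $\rho<1-R$ of deletions, and $\sigma n$ insertions for any constant $\sigma$. The theorem applies once $(1+\eps)R\le1-\rho$ and $\eps(1+\sigma)\le1-\rho$. The radius $1-R$ is the capacity, since fewer than $k$ survivors are consistent with at least $q$ codewords. We also obtain unique decoding from any mixture of $n-2k+1$ insertions and deletions (Corollary~\ref{cor:unique}).

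The result has three limitations. The evaluation points come from a specific distribution, and we cannot efficiently certify a sample. At constant rate, a symbol has $\poly(n)$ bits. The exponents are $O(\eps^{-4})$, so the decoder is not practical.

The main idea is to \emph{differentiate the received word with respect to the evaluation points}. Our points are so generic that the low-degree relations between them and the received symbols can be preserved when the points move infinitesimally. By solving these relations, the decoder obtains a valid received word for the moved code without knowing any position. Moving each point $\beta$ in the direction $1/(\beta-\tau)$ then reveals a linear condition on the derivatives of the message at $\tau$.

\paragraph*{\textbf{Outline}}
Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:pre} collects the tools. Section~\ref{sec:dec} contains the construction, the decoder and their analysis. Section~\ref{sec:con} lists open problems.

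\section{Related Works}\label{sec:rel}
\subsection{Decoding RS Codes against Substitution Errors}
Guruswami and Sudan \cite{GS} list decode RS codes up to the Johnson radius. Capacity was recently reached over prime fields \cite{BCPZZ,Jer}, and \cite{Jer} also treats list recovery with a constant number of candidate values per position. In our setting each position has $\Omega(k)$ candidate values, and we do not use these algorithms.

We do borrow three ideas from this area. Confining the messages to a small subspace through linear conditions on derivatives is due to Guruswami and Wang \cite{GW}. Pruning such a subspace by fixing a few coordinates appears in \cite{KRSW}. Digit-by-digit recovery follows Hensel lifting and the root finder of Roth and Ruckenstein \cite{RR}.

\subsection{RS Codes against Ins-Del Errors}
Con, Shpilka and Tamo proved that RS codes attain the half-Singleton bound over fields of size $n^{O(k)}$ \cite{CST23}, and of size $O(n^3)$ when $k=2$ \cite{CST24}. Random RS codes approach the bound over fields of linear size \cite{CGLZ}. Con \cite{Con} allowed permutations as well, with an application to anonymous secret sharing, and left both efficient reconstruction and list decoding open. Li \cite{Li} showed that some RS codes have list size at most $\binom{2k-1}{k+1}$ when $k+1$ symbols survive deletions. Lower bounds on the list size appear in \cite{VHT}. These results are combinatorial.

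For $k=2$, decoders were given in \cite{Sin} and, with permutations, in \cite{ZSZG}. Banerjee et al.\ \cite{BCWY} correct $t$ ins-del errors in polynomial time when $tk=O(n)$, which at constant rate means $t=O(1)$. Fan, Kuijper and Zhu \cite{FKZ} reach the half-Singleton bound in time $O(n^{k+3})$ for fixed $k$.

Our evaluation points generalize the points $\delta+\gamma\delta^2$ of \cite{CST24}, with a random polynomial in place of $\delta^2$. Treating an element $\gamma$ of large degree as an indeterminate is a device from \cite{CST23}. Lemma~\ref{lem:cand} is modeled on the injective map of \cite{Sin}.

\section{Notations and Preliminaries}\label{sec:pre}
We write $[n]=\{1,\dots,n\}$, and $\cR[x]_{<k}$ for the polynomials of degree less than $k$ over a commutative ring $\cR$. The Hasse derivatives are defined by $f(x+u)=\sum_if^{[i]}(x)u^i$. Time is counted in bit operations. Throughout, $\eps\in(0,1/2]$ is fixed, $k\ge2$, $n\ge(1+\eps)k$, and $\poly(\cdot)$ may depend on $\eps$. Put
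\begin{gather*}
r=\lceil\eps k\rceil,\quad m=k+r,\quad \ell=\lceil4m/\eps\rceil,\quad c=\lceil16/\eps^2\rceil+2,\quad w=\tbinom{c+1}2,\quad L=c^{6c},\\
B=\tbinom k2,\quad H=\ell^2k^2,\quad N=\ell^2H,\quad D=\ell k+m(L+1).
\end{gather*}
The decoder works on blocks of $\ell$ symbols that contain $m$ survivors. The numbers $c,w,L$ depend only on $\eps$. We have $k<m\le2k-1$, $c\ge66$, and $\ell\le8k/\eps\le(c-2)r/2$.

We call $k$ \emph{large} if $r\ge4cL$. Otherwise $k$ is bounded in terms of $\eps$. For large $k$ we have $r-c\ge r/2$, and hence
\begin{equation}\label{eq:c}
(c-1)(r-c)>\ell.
\end{equation}
All fields have characteristic $p$, a fixed prime with $m<p\le2m$. Since $p$ is small, irreducible polynomials over $\F_q$ can be constructed, and roots in $\F_q$ can be found, deterministically in time polynomial in $k$, $\log q$ and the degree \cite{Ber,Sho}.

\begin{definition}
A \emph{pattern} is a map $\iota:S\to[\ell]$, where $S\subseteq[n]$ and $|S|\ge m$. It is a pattern \emph{in $P$} if $S\subseteq P$. Let $\cR$ be a local ring, and let the points $\beta_a\in\cR$ have distinct residues. A polynomial $f\in\cR[x]_{<k}$ \emph{fits} $y\in\cR^\ell$ at $\beta$ along $\iota$ if $f(\beta_a)=y_{\iota(a)}$ for all $a\in S$. It \emph{fits} $y$ if it does so along some pattern.
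\end{definition}

Vandermonde determinants in the $\beta_a$ are units. So $\iota$ determines $f$, and such an $f$ exists exactly when all the \emph{checks}
\begin{equation}\label{eq:check}
\chi(X,Y)=\det\big(1,X_a,\dots,X_a^{k-1},Y_{\iota(a)}\big)_{a\in S'},\qquad S'\subseteq S,\ |S'|=k+1,
\end{equation}
vanish at $(\beta,y)$. Each check is linear in $Y$, has degree at most $B$ in $X$, and has coefficients in $\F_p$.

The \emph{generic rank} of a polynomial matrix is its rank over the field of rational functions. The next fact is standard.

\begin{lemma}[Lifting]\label{lem:lift}
Let $A(X)$ be a polynomial matrix over a field $E$, let $\cR$ be a local $E$-algebra, and let $\beta$ be a point over $\cR$. Suppose $A$ has its generic rank at the residue of $\beta$. Then, for every proper ideal $I$, every solution of $A(\beta)v=0$ over $\cR/I$ lifts to a solution over $\cR$.
\end{lemma}
\begin{proof}
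Choose a largest submatrix that is invertible at the residue of $\beta$. Its determinant at $\beta$ is a unit of $\cR$. All larger minors vanish identically, so its Schur complement is zero. Thus, over both $\cR$ and $\cR/I$, the coordinates outside its columns are free and determine the rest by the same formula. Lift the free coordinates.
\end{proof}

We also need a Wronskian-type estimate. For a subspace $V\subseteq(E[x]_{<r})^e$ and $\tau\in E$, let
\[
V_h(\tau)=\{Q(\tau):\ Q\in E[x]^e,\ (x-\tau)^hQ\in V\}\subseteq E^e.
\]

\begin{lemma}\label{lem:jets}
Let $c\le r$. For all but at most $c^2er$ values $\tau\in E$,
\[
\dim V\le(c-1)e+r\cdot\dim\bigcap_{h=0}^{c-1}V_h(\tau).
\]
\end{lemma}
\begin{proof}
Let $t$ be an indeterminate, and define $V_h(t)$ from the space $V\otimes E(t)$. This space is closed under $\partial/\partial t$, and
\[
\partial_t\big((x-t)^hQ\big)=(x-t)^{h-1}\big(-hQ+(x-t)\partial_tQ\big).
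\]
Since $r<p$, it follows that $V_h(t)\subseteq V_{h-1}(t)$ for $1\le h<r$. Filtering by the order of vanishing at $t$ gives
\[
\dim V=\sum_{h<r}\dim V_h(t)\le(c-1)e+r\dim V_{c-1}(t).
\]

Let $J_h(t)$ be the matrix of the map $Q\mapsto(Q^{[0]}(t),\dots,Q^{[h]}(t))$ in a basis of $V$. For $h<c$ it has at most $ce$ rows, with entries of degree less than $r$. Hence $J_0,\dots,J_{c-1}$ all have their generic rank at $\tau$, apart from at most $c^2er$ exceptional values.

Fix a nonexceptional $\tau$. Choose a basis $v_i(t)$ of $V_{c-1}(t)$ that has no pole at $\tau$ and stays independent at $\tau$. This is possible because the local ring at $\tau$ is a discrete valuation ring. For $h<c$, adjoining the column $(0,\dots,0,v_i(t))$ to $J_h(t)$ does not raise the generic rank. So it does not raise the rank at $\tau$, which means that $v_i(\tau)\in V_h(\tau)$.
\end{proof}

\subsection{An Algebraic Condition}
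\begin{definition}
An \emph{agreement system} is a set of at most $D$ equations $f_u(X_a)=Y_j$, with $u\in[D]$, $a\in[n]$ and $j\in[\ell]$. Its unknowns are the $Y_j$ and the coefficients of polynomials $f_u$ of degree less than $k$. It is a linear system whose matrix has entries in $\F_p[X_1,\dots,X_n]$. A vector $\beta\in E^n$ is \emph{in general position} if its coordinates are distinct and every agreement system has its generic rank at $\beta$.
\end{definition}

\section{Our Decoding Algorithm}\label{sec:dec}
\begin{construction}\label{con}
Build a tower $\F_p\subseteq F_0\subseteq F\subseteq K$, taking at each step the smallest extension with
\[
|F_0|\ge n,\qquad |F|\ge3n\max\{|F_0|^D,\ Dk(Dn\ell+1)^D\},\qquad |K|\ge3n\ell^2w^3|F|^{(\ell w)^2(N+1)^w}.
\]
Let $\F_q=K(\gamma)$, where $\gamma$ has degree $Dk+1$ over $K$. Let $\eta_a\in F_0$ be the element whose coordinates are the base-$p$ digits of $a-1$. Choose $\xi\in F^D$ and $\vartheta\in K^N$ uniformly at random. For $a\in[n]$, set
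\[
\delta_a=\sum_{i=0}^{D-1}\xi_i\eta_a^i,\qquad \theta_a=\sum_{i=0}^{N-1}\vartheta_i\delta_a^i,\qquad \alpha_a=\delta_a+\gamma\theta_a.
\]
\end{construction}

Thus $\log q=\poly(k)\log n$, and the code is described by $\poly(k)\log n$ bits. We call the sample \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] The $\xi_i$ are linearly independent over $F_0$.
\item[(G2)] Every agreement system has its generic rank at $\delta$.
\item[(G3)] Every nonsingular matrix of order at most $\ell w$, with entries of degree less than $w$ in $F[Z_0,\dots,Z_{N-1}]$, stays nonsingular at $Z=\vartheta$.
\end{enumerate}

\begin{lemma}\label{lem:good}
The sample is good with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Condition (G1) fails with probability at most $|F_0|^D/|F|$. There are at most $(Dn\ell+1)^D$ agreement systems. A largest nonzero minor of one of them has degree at most $Dk$ and involves at most $D$ variables, and any $D$ of the $\delta_a$ are independent and uniform. Condition (G3) concerns at most $\ell w|F|^{(\ell w)^2(N+1)^w}$ determinants, each of degree at most $\ell w^2$. By the Schwartz--Zippel lemma and a union bound, each condition fails with probability at most $1/(3n)$.
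\end{proof}

From now on the sample is good. By (G1), the $\delta_a$ are distinct, and linear algebra recovers $a$ from $\delta_a$ or from $\alpha_a$. Let $\pi$ be an indeterminate, and put
\[
\ta_a=\delta_a+\pi\theta_a\in K[\pi].
\]
Consider a minor of an agreement system that is nonzero at $\delta$. At $\ta$ it is a nonzero polynomial in $\pi$ of degree at most $Dk$, so it is also nonzero at $\pi=\gamma$. Hence $\delta$, $\ta$ and $\alpha$ are all in general position.

We first decode a single block $y\in\F_q^\ell$. We replace $\gamma$ by $\pi$, narrow the positions down to $N$ candidates, and then recover a polynomial one $\pi$-adic digit at a time.

\subsection{Finding Candidate Positions}
\begin{lemma}\label{lem:pi}
From $y\in\F_q^\ell$ one can compute, in time $\poly(k,\log n)$, a word $\ty\in K[\pi]^\ell$ of degree at most $H$ with the following properties. A check vanishes at $(\ta,\ty)$ if and only if it vanishes at $(\alpha,y)$. Also, $\ty_j=\ty_{j'}$ if and only if $y_j=y_{j'}$.
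\end{lemma}
\begin{proof}
Compute the $K$-space $\Lambda$ of all $h\in K[\pi]^\ell$ with $\deg h\le B$ and $\langle h(\gamma),y\rangle=0$. Let the rows of $A(\pi)$ be a basis of $\Lambda$. The minors of $A$ have degree at most $\ell B\le Dk$, so $A$ has its generic rank at $\gamma$. Cramer's rule gives a basis $b_1,\dots,b_e$ of $\ker A(\pi)$, of degree at most $\ell B$, such that the $b_i(\gamma)$ span $\ker A(\gamma)$. This kernel contains $y$. Set
\[
\ty=\sum_{i=1}^e\pi^{(i-1)((\ell+1)B+1)}\,b_i,
\]
which has degree at most $H$.

Let $\deg h\le B$. The summands of $\langle h,\ty\rangle$ occupy disjoint ranges of degrees. So $\langle h,\ty\rangle=0$ exactly when all $\langle h,b_i\rangle$ vanish, and this is equivalent to $h\in\Lambda$. Apply this to the coefficient vectors of the checks and to differences of unit vectors.
\end{proof}

\begin{lemma}\label{lem:cand}
From $\ty$ one can compute, in time $\poly(k,\log n)$, a set $P\subseteq[n]$ with $|P|\le N$ such that every pattern along which a nonconstant polynomial fits $y$ is a pattern in $P$.
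\end{lemma}
\begin{proof}
For $a\ne b$, define
\[
\Gamma(a,b)=\frac{\theta_a-\theta_b}{\delta_a-\delta_b}=\vartheta_1+(\delta_a+\delta_b)\vartheta_2+(\delta_a^2+\delta_a\delta_b+\delta_b^2)\vartheta_3+\cdots.
\]
By (G3) for matrices of order one, the $\vartheta_i$ are independent over $F$. Thus $\Gamma(a,b)\ne0$, and its coordinates give $\delta_a+\delta_b$ and $\delta_a\delta_b$. So $\Gamma$ is injective on unordered pairs and can be inverted efficiently. For every nonzero root $\rho\in K$ of a nonzero difference $\ty_j-\ty_{j'}$, test whether $-1/\rho=\Gamma(a,b)$ for some pair. If so, put $a$ and $b$ into $P$. Then $|P|\le\ell^2H=N$.

Let a nonconstant $f$ fit $y$ along $\iota:S\to[\ell]$, and let $a\in S$. Some $b\in S$ has $f(\alpha_b)\ne f(\alpha_a)$, so $\ty_{\iota(a)}\ne\ty_{\iota(b)}$. At $\rho=-1/\Gamma(a,b)$ the points $\ta_a$ and $\ta_b$ coincide, and no other two points do. Take a check whose set $S'$ contains $a$ and $b$, and evaluate it at $(\ta,\ty)$ with $\pi=\rho$. The result is zero. It also equals $\pm(\ty_{\iota(a)}-\ty_{\iota(b)})(\rho)$ times a nonzero Vandermonde determinant. Hence $a\in P$.
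\end{proof}

\subsection{Decoding from Deformations}
The following proposition is the heart of the decoder. For a field $E$, put
\[
\cR=E[\varpi]/(\varpi^w),\qquad \cR'=\cR[s]/(s^{c+1}).
\]
Let the points $\beta_a\in\cR$ have distinct residues. Let $T\subseteq E$ be a set of $c^3wr+ck$ elements that avoids these residues, and assume $|E|>c|T|$. For $\tau\in T$, define the \emph{deformed points}
\[
\beta_a^\tau=\beta_a+\frac{\varpi s}{\beta_a-\tau}\in\cR'.
\]

\begin{proposition}\label{prop:core}
Let $k$ be large. Given words $y^\tau\in(\cR')^\ell$ for $\tau\in T$, one can compute, with $\poly(k)$ operations in $E$, a subspace $W\subseteq E[x]_{<k}$ of dimension at most $c$ with the following property. Let $f\in\cR[x]_{<k}$ and let $\iota$ be a pattern. Suppose that, for each $\tau\in T$, some $f^\tau\equiv f\pmod s$ fits $y^\tau$ at $\beta^\tau$ along $\iota$. Then $f\bmod\varpi\in W$.
\end{proposition}
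\begin{proof}
Write $y^\tau=\sum_is^iy^{\tau,i}$ with $y^{\tau,i}\in\cR^\ell$. Consider the following $E$-linear system. Its unknowns are an $\cR$-linear map $\Phi:\cR[x]_{<r}\to\cR^\ell$ and elements $\zeta_{\tau,i}\in\cR$. Its equations are
\begin{equation}\label{eq:key}
\big\langle\Phi\big((x-\tau)^{i-1}Q\big),\,y^{\tau,i}\big\rangle=\varpi^i\,Q(\tau)\,\zeta_{\tau,i}\qquad(\tau\in T,\ i\in[c],\ \deg Q\le r-i).
\end{equation}
Let $\Omega_\tau\subseteq E^c$ be the space of vectors $(\zeta_{\tau,i}\bmod\varpi)_{i\in[c]}$ that occur in solutions. Define
\[
W=\{u\in E[x]_{<k}:\ (u^{[1]}(\tau),\dots,u^{[c]}(\tau))\in\Omega_\tau\text{ for all }\tau\in T\}.
\]

\emph{Step 1: $f\bmod\varpi$ lies in $W$.} Shrink the domain $S$ of $\iota$ to size $m$. Put $\Delta(x)=\prod_{a\in S}(x-\beta_a)$ and
\[
\Phi(Q)=\sum_{a\in S}\frac{Q(\beta_a)}{\Delta'(\beta_a)}\,\bm e_{\iota(a)},
\]
where the $\bm e_j$ are the unit vectors. Fix $\tau$ and write $f^\tau=\sum_is^if_i$, so that $f_0=f$. By Taylor expansion, $y^{\tau,i}_{\iota(a)}=G_i(\beta_a)/(\beta_a-\tau)^i$, where
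\[
G_i(x)=\sum_{h=0}^i\varpi^hf_{i-h}^{[h]}(x)(x-\tau)^{i-h}.
\]
Here $\deg G_i\le k-1+i$ and $G_i(\tau)=\varpi^if^{[i]}(\tau)$. If $\deg Q\le r-i$, then $\deg(QG_i)<m$. Lagrange interpolation shows that the left side of \eqref{eq:key} equals
\[
\sum_{a\in S}\frac{Q(\beta_a)G_i(\beta_a)}{\Delta'(\beta_a)(\beta_a-\tau)}=-\frac{Q(\tau)G_i(\tau)}{\Delta(\tau)}.
\]
So \eqref{eq:key} holds with $\zeta_{\tau,i}=-f^{[i]}(\tau)/\Delta(\tau)$. Since $\Delta(\tau)$ is a unit, $f\bmod\varpi\in W$.

\emph{Step 2: $\Omega_\tau=E^c$ for at most $c^3wr$ values of $\tau$.} Suppose this holds on a larger set $T'$. Then there are $c$ solutions $(\Phi_u,\zeta^u)$ such that the matrix $(\zeta^u_{\tau,i})_{u,i\in[c]}$ is invertible over $\cR$ for every $\tau\in T'$. Indeed, the product of these determinants modulo $\varpi$ is a nonzero polynomial in the coordinates of the $c$ solutions, of degree at most $c|T|<|E|$.

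Let
\[
V=\Big\{(Q_1,\dots,Q_c)\in(\cR[x]_{<r})^c:\ \sum_u\Phi_u(Q_u)=0\Big\}.
\]
Then $\dim_EV\ge(cr-\ell)w$. Identify $\cR^c$ with $E^{cw}$. Since $|T'|>c^3wr$, some $\tau\in T'$ satisfies the conclusion of Lemma~\ref{lem:jets} with $e=cw$. For $v\in V_{i-1}(\tau)$, summing \eqref{eq:key} over $u$ gives
\[
\varpi^i\sum_uv_u\zeta^u_{\tau,i}=0.
\]
The annihilator of $\varpi^i$ in $\cR$ has dimension $i$, and the matrix $(\zeta^u_{\tau,i})$ is invertible. Hence $\bigcap_{h<c}V_h(\tau)$ has dimension at most $1+\dots+c=w$. Lemma~\ref{lem:jets} now gives
\[
(cr-\ell)w\le(c-1)cw+rw.
\]
This says $(c-1)(r-c)\le\ell$, contradicting \eqref{eq:c}.

\emph{Step 3: $\dim W\le c$.} Otherwise $W$ contains monic polynomials $u_1,\dots,u_c$ of distinct positive degrees $d_1,\dots,d_c<k$. The determinant $\det(u_j^{[i]})_{i,j\in[c]}$ has degree at most $\sum_jd_j-w<ck$. Its coefficient in degree $\sum_jd_j-w$ is
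\[
\det\Big(\tbinom{d_j}{i}\Big)_{i,j}=\frac{\prod_jd_j\prod_{j<j'}(d_{j'}-d_j)}{1!\,2!\cdots c!},
\]
which is nonzero because $p>m$. But the determinant vanishes at every $\tau\in T$ with $\Omega_\tau\ne E^c$. By Step 2 there are at least $ck$ such points, a contradiction.
\end{proof}

The channel does not supply the deformed words $y^\tau$. Condition (G3) lets the decoder compute them.

\begin{proposition}\label{prop:digit}
Let $k$ be large, $|P|\le N$, and $y'\in(K[\pi]/(\pi^w))^\ell$. In time $\poly(k,\log n)$ one can compute a subspace $W\subseteq K[x]_{<k}$ of dimension at most $c$ that contains $f\bmod\pi$ for every $f$ that fits $y'$ at $\ta$ along a pattern in $P$.
\end{proposition}
\begin{proof}
Take $E=K$, $\varpi=\pi$, $\beta=\ta$ and $T\subseteq K\setminus F$. The field $K$ is large enough for this. Write $y'_j=\sum_{h<w}\pi^hv_{j,h}$, with $v\in K^{\ell w}$. Let $\Theta=(\Theta_a)_{a\in P}$ be indeterminates. Compute the $F$-space
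\[
\Lambda'=\{b\in F[\Theta]^{\ell w}:\ \deg b<w,\ \langle b(\theta),v\rangle=0\}.
\]
This is a linear system in at most $\ell w(N+1)^w$ unknowns. Let the rows of $A(\Theta)$ be a basis of $\Lambda'$.

The linear forms $\sum_iZ_i\delta_a^i$, for $a\in P$, are independent because $|P|\le N$. Substituting them for the $\Theta_a$ therefore keeps nonzero minors nonzero. By (G3), $A$ has its generic rank at $\theta$. For $\tau\in T$, put
\[
\theta_a^\tau=\theta_a+\frac{s}{\ta_a-\tau}\in\cR',\qquad\text{so that}\qquad \delta_a+\pi\theta_a^\tau=\beta_a^\tau.
\]
Lemma~\ref{lem:lift} gives $v^\tau\in(\cR')^{\ell w}$ with $v^\tau\equiv v\pmod s$ and $A(\theta^\tau)v^\tau=0$. Find it by linear algebra, and set $y_j^\tau=\sum_h\pi^hv^\tau_{j,h}$.

Let $f$ fit $y'$ along a pattern $\iota$ in $P$, and let $\chi$ be a check of $\iota$. With indeterminates $Y_{j,h}$, expand
\[
\chi\Big(\delta+\pi\Theta,\ \big(\textstyle\sum_h\pi^hY_{j,h}\big)_j\Big)\equiv\displaystyle\sum_{h<w}\pi^h\langle b_h(\Theta),Y\rangle\pmod{\pi^w}.
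\]
Each $b_h$ has coefficients in $F$ and degree at most $h$. The left side vanishes modulo $\pi^w$ at the $K$-point $(\theta,v)$, so every $b_h$ lies in $\Lambda'$. The right side therefore vanishes at $(\theta^\tau,v^\tau)$, that is, $\chi(\beta^\tau,y^\tau)=0$.

Hence some $f^\tau$ fits $y^\tau$ at $\beta^\tau$ along $\iota$. Uniqueness of interpolation gives $f^\tau\equiv f\pmod s$. Now apply Proposition~\ref{prop:core}.
\end{proof}

\subsection{Bounding the Lists}
In this subsection $k$ is large, and every pattern is shrunk to exactly $m$ positions.

\begin{lemma}\label{lem:dim}
Let $E$ be infinite, let $\beta\in E^n$ be in general position, and let $y\in E^\ell$. The polynomials that fit $y$ at $\beta$ span a space of dimension at most $c$.
\end{lemma}
\begin{proof}
Take any $c+1$ of them, with their patterns. Together with $y$ they solve an agreement system. For each $\tau\in T$, Lemma~\ref{lem:lift} lifts this solution from $\cR$ to $\cR'$, at the points $\beta^\tau$. Proposition~\ref{prop:core} puts all $c+1$ polynomials in one space of dimension at most $c$.
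\end{proof}

The digit-by-digit search needs a bound on approximate solutions. For $M\ge1$, let $\cL_M$ be the set of polynomials over $K[\pi]/(\pi^M)$ that fit $\ty$ at $\ta$ along a pattern in $P$.

\begin{lemma}\label{lem:approx}
$|\cL_M|\le(N\ell+1)^c$ for every $M\ge1$.
\end{lemma}
\begin{proof}
Fix $g\in\cL_M$ with pattern $\iota:S\to[\ell]$. Choose $a_1,a_2,\ldots\in S$ as follows. If no other element of $\cL_M$ agrees with $g$ at $\ta_{a_1},\dots,\ta_{a_{i-1}}$, stop. Otherwise take such an element $g_i$, and let $\pi^{e_i}u_i$ be the lowest term of $g_i-g$. Here $e_i<M$ and $0\ne u_i\in K[x]_{<k}$. The polynomial $u_i$ vanishes at $\delta_{a_1},\dots,\delta_{a_{i-1}}$. Choose $a_i\in S$ with $u_i(\delta_{a_i})\ne0$. By this triangular structure, the $u_i$ are linearly independent.

Suppose we reach $g_{c+1}$. The tuple $(\ty,g,g_1,\dots,g_{c+1})$ solves an agreement system modulo $\pi^M$. By (G2) and Lemma~\ref{lem:lift}, it lifts to a solution over $K[[\pi]]$. The lifted differences $g_i-g$ keep their lowest terms, so they are independent over $K((\pi))$. This contradicts Lemma~\ref{lem:dim}.

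So $g$ is determined within $\cL_M$ by at most $c$ pairs $(a_i,\iota(a_i))\in P\times[\ell]$.
\end{proof}

For exact solutions, counting transcendence degrees gives a bound independent of $k$.

\begin{lemma}\label{lem:const}
For every $y\in\F_q^\ell$, at most $L$ nonconstant polynomials fit $y$ at $\alpha$.
\end{lemma}
\begin{proof}
Suppose that $L+1$ do. Apply Lemma~\ref{lem:lift} to their agreement system, over the local ring of $\F_q[X]$ at $\alpha$. Over $E=\F_q(X_1,\dots,X_n)$ we obtain a word, again called $y$, and $L+1$ distinct nonconstant polynomials that fit it at $X$. All transcendence degrees below are over $\F_q$.

Put $\lambda=c^6$. Let $d$ be least such that some $d$-dimensional affine subspace $U$ contains more than $\lambda^d$ of these polynomials. By Lemma~\ref{lem:dim}, $1\le d\le c$. Keep a set $\cF$ of exactly $\lambda^d$ of them in $U$, with patterns $\iota_f:S_f\to[\ell]$. A proper affine subspace of $U$ contains at most $\lambda^{d-1}$ members of $\cF$. Choose an affine basis $f_0,\dots,f_d\in\cF$ of $U$. The affine coordinates of the members of $\cF$ generate a field $E_0$ of transcendence degree at most $cL\le r/4$.

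Every $X_a$ with $a\in\bigcup_fS_f$ is algebraic over the field generated by $E_0$, $y$ and the coefficients of $f_0,\dots,f_d$. Hence
\[
\Big|\bigcup_fS_f\Big|\le r/4+\ell+(c+1)k\le(c+3)\ell.
\]
Put $\mu=r/(4(c+3)\ell)$. Call $a$ \emph{heavy} if it lies in at least $\mu\lambda^d$ of the sets $S_f$. The other positions account for at most $r\lambda^d/4$ of the $m\lambda^d$ incidences. We can therefore fix a set $A$ of heavy positions with $m-r/4\le|A|\le m$.

Call $a\in A$ \emph{flat} if all members of $U$ take the same value at $X_a$. For $J\subseteq[\ell]$, let $U_a(J)$ be the affine span of
\[
\{f\in\cF:\ a\in S_f,\ \iota_f(a)\in J\}.
\]
Call $a\in A$ \emph{open} if it is not flat and $U_a(J)\ne U$. If $a$ is open, at least $\mu\lambda^d-\lambda^{d-1}$ members $f$ with $a\in S_f$ lie outside $U_a(J)$. Each value of $\iota_f(a)$ occurs for at most $\lambda^{d-1}$ of them, because $a$ is not flat. So at least $\mu\lambda-1$ indices would enlarge $U_a(J)$ if added to $J$.

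Start with $J=\emptyset$. While at least $r/4$ positions are open, averaging gives an index that enlarges at least $r(\mu\lambda-1)/(4\ell)$ spans. Add it to $J$. There are at most $(c+1)m$ enlargements in total, so the process ends with
\[
|J|\le\frac{4(c+1)m\ell}{r(\mu\lambda-1)}\le\frac r4.
\]
The last inequality uses $m\le\ell\le cr/2$ and $\mu\lambda-1\ge c^4/4$.

The field $E_1=E_0(y_j:j\in J)$ has transcendence degree at most $r/2$, and more than $k+r/2$ positions of $A$ are not open. If $U_a(J)=U$, every $f\in\cF$ is an $E_0$-affine combination of members whose value at $X_a$ lies in $E_1$. Then $f(X_a)\in E_1$. Thus $h=f_1-f_0$ takes a value in $E_1$ at every non-open position of $A$, the value being $0$ at the flat ones. If $h$ is constant, no position is flat, and we take $h=f_0$ instead.

In both cases $h$ is nonconstant. So more than $k+r/2$ of the $X_a$ are algebraic over the field generated by $E_1$ and the coefficients of $h$. That field has transcendence degree at most $k+r/2$, a contradiction.
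\end{proof}

\subsection{Decoding One Block}
For $g\in\cL_M$, let $S_g$ be the set of all $a\in P$ such that $g(\ta_a)\equiv\ty_j\pmod{\pi^M}$ for some $j$. Let $\iota_g(a)$ be the least such $j$. To find the next digit, we must subtract $g$ from the received word without knowing the positions.

\begin{lemma}\label{lem:res}
Given $g\in\cL_M$, one can compute a lift $\hat g\in K[\pi][x]_{<k}$ of $g$ and a word $y'\in(K[\pi]/(\pi^w))^\ell$, in time $\poly(k,M,\log n)$, with the following property. Let $\tilde f\in K[[\pi]][x]_{<k}$ reduce to $g$ and fit $\ty$ along a pattern $\iota$ in $P$. Then $(\tilde f-\hat g)/\pi^M$ fits $y'$ along $\iota$, modulo $\pi^w$.
\end{lemma}
\begin{proof}
We first find $(\hat g,\hat y)\equiv(g,\ty)\pmod{\pi^M}$ such that $\hat g$ fits $\hat y$ along $\iota_g$ modulo $\pi^{M+w}$. If $g$ is constant in $x$, then $\iota_g$ has a single value $j$, and we take $\hat g=\ty_j$ and $\hat y=\ty$. Otherwise, the lowest $\pi$-adic term of $g-g(0)$ shows that $g$ takes each value at no more than $k-1$ of the points $\ta_a$. Then $|S_g|\le\ell k\le D$, so the pair exists by (G2) and Lemma~\ref{lem:lift}. Linear algebra finds it.

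For $j\in[\ell]$, let $j^*$ be the least index with $\ty_{j^*}\equiv\ty_j\pmod{\pi^M}$. Set $y'_j=(\ty_j-\hat y_{j^*})/\pi^M$. Every $a$ in the domain of $\iota$ lies in $S_g$ and has $\iota_g(a)=\iota(a)^*$. Therefore $(\tilde f-\hat g)(\ta_a)\equiv\pi^My'_{\iota(a)}\pmod{\pi^{M+w}}$.
\end{proof}

\medskip\noindent\textbf{Algorithm 1} (Block decoder). \emph{Input:} $y\in\F_q^\ell$.
\begin{enumerate}
\item Compute $\ty$ and $P$ by Lemmas~\ref{lem:pi} and~\ref{lem:cand}.
\item If $k$ is not large, interpolate through every choice of $k$ points $(\alpha_a,y_j)$ with distinct $a\in P$. Return the nonconstant results that fit $y$ along a pattern in $P$.
\item Set $\cG_0=\{0\}$. For $M=0,\dots,H+B$, build $\cG_{M+1}$ by doing the following for each $g\in\cG_M$.
\begin{enumerate}
\item Compute $\hat g$ and $y'$ by Lemma~\ref{lem:res}. For $M=0$, use $\hat g=0$ and $y'=\ty\bmod\pi^w$.
\item Compute $W$ from $y'$ by Proposition~\ref{prop:digit}.
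\item Go through all sets of at most $c$ pairs $(a,j)\in P\times[\ell]$. If exactly one $u\in W$ has $u(\delta_a)\equiv y'_j\pmod\pi$ on these pairs, form $\hat g+\pi^Mu\bmod\pi^{M+1}$. Add it to $\cG_{M+1}$ if it belongs to $\cL_{M+1}$.
\end{enumerate}
\item For each $g\in\cG_{H+B+1}$, compute the polynomial that fits $y$ at $\alpha$ along $\iota_g$. Return the nonconstant ones.
\end{enumerate}

\begin{proposition}\label{prop:block}
Algorithm 1 returns exactly the nonconstant polynomials that fit $y$ at $\alpha$. There are $O_\eps(1)$ of them, and the running time is $\poly(k,\log n)$.
\end{proposition}
\begin{proof}
If $k$ is not large, Step 2 tries at most $(N\ell)^k=O_\eps(1)$ choices. It is correct by Lemma~\ref{lem:cand}.

Let $k$ be large. For $M\ge1$ we have $\cG_M\subseteq\cL_M$, so Lemma~\ref{lem:approx} bounds the running time. Lemma~\ref{lem:const} bounds the output size. In Step 4, each check of $\iota_g$ at $(\ta,\ty)$ has degree at most $H+B$ and is divisible by $\pi^{H+B+1}$. It is therefore zero. By Lemma~\ref{lem:pi}, the polynomial required in Step 4 exists.

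Now let a nonconstant $f$ fit $y$ along $\iota:S\to[\ell]$. Then $S\subseteq P$, and by Lemma~\ref{lem:pi} some $\tilde f\in K[[\pi]][x]_{<k}$ fits $\ty$ along $\iota$. We show by induction that $\tilde f\bmod\pi^M\in\cG_M$. Assume this for $M$, and let $u$ be the residue of $(\tilde f-\hat g)/\pi^M$ modulo $\pi$. By Lemma~\ref{lem:res} and Proposition~\ref{prop:digit}, $u\in W$ and $u(\delta_a)\equiv y'_{\iota(a)}$ for all $a\in S$. Evaluation on $S$ is injective on $W$, so evaluation on at most $c$ suitable positions of $S$ is injective too. Step 3(c) therefore finds $u$, which completes the induction.

Finally, let $g=\tilde f\bmod\pi^{H+B+1}$. Then $S\subseteq S_g$. For $a\in S$, the entries $\ty_{\iota_g(a)}$ and $\ty_{\iota(a)}$ are congruent and have degree at most $H$, so they are equal. Hence $y_{\iota_g(a)}=y_{\iota(a)}$, and Step 4 returns $f$.
\end{proof}

\subsection{Decoding Words of Any Length}
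\setcounter{theorem}{1}
\begin{theorem}[Formal]
Fix $\eps\in(0,1/2]$, and let $k\ge2$ and $n\ge(1+\eps)k$. Construction~\ref{con} takes time $\poly(k,\log n)$ and describes an $[n,k]_q$ RS code with $\log q=\poly(k)\log n$. With probability at least $1-1/n$, the following holds for every word $z$ over $\F_q$. The set
\[
\big\{f\in\F_q[x]_{<k}:\ \ov(f,z)\ge\max\{(1+\eps)k,\ \eps|z|\}\big\}
\]
has size $O_\eps(1)$, and a deterministic algorithm computes it in time $|z|\cdot\poly(k,\log n)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:good} we may assume that the sample is good. We may also assume $m\le|z|\le n/\eps$, since otherwise the set is empty. It contains at most $1/\eps$ constants, and sorting $z$ finds them.

Cut $z$ into $b=\lceil|z|/\ell\rceil$ blocks of length $\ell$, padding the last one with zeros. Run Algorithm 1 on each block. Keep the polynomials returned for at least $\eps b/4$ blocks. By Proposition~\ref{prop:block}, there are $O_\eps(1)$ of them.

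Let $f$ be a nonconstant member of the set. Match $\ov(f,z)$ symbols of $z$ to distinct positions of $\bm c_f$ with the same values. Then $f$ is returned for every block with at least $m$ matched symbols. If $b=1$, the only block has this property. If $b\ge2$, at least $\eps|z|\ge\eps b\ell/2$ symbols are matched. The blocks with fewer than $m$ matches contain at most $bm\le\eps b\ell/4$ of these. So at least $\eps b/4$ blocks return $f$, and $f$ is kept.

It remains to compute the overlap of each kept polynomial $f$. For each symbol $z_j$, find the roots of $f-z_j$ and determine which of them are evaluation points. This lists all pairs $(j,a)$ with $f(\alpha_a)=z_j$. There are fewer than $k|z|$ such pairs, and they determine the overlap.
\end{proof}

\begin{corollary}\label{cor:unique}
Let $n\ge2k-1$ and let the sample be good. Then the code is uniquely decodable from any $n-2k+1$ insertions and deletions (without permutation), in time $|z|\cdot\poly(k,\log n)$ for a received word $z$. In particular, $f$ can be recovered from any subsequence of $\bm c_f$ of length $2k-1$ in time $\poly(k,\log n)$.
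\end{corollary}
\begin{proof}
We first show that distinct codewords have no common subsequence of length $2k-1$. For generic points this is due to \cite{CST23}; we include a short argument. Suppose $f\ne g$ and $f(\alpha_{I_i})=g(\alpha_{J_i})$ for increasing $I,J\in[n]^{2k-1}$. As in Lemma~\ref{lem:const}, lift this agreement system to $\F_q(X)$. Neither polynomial is constant, since otherwise they would be equal. After applying one affine map to the values of both, we may assume that $f$ is monic and $f(0)=0$. Their coefficients then generate a field $E_0$ of transcendence degree at most $2k-2$.

Since $I$ and $J$ are increasing, the edges $I_i\to J_i$ form disjoint loops and paths. The variable of a loop is a root of $f-g$, so it is algebraic over $E_0$. The variables of a path are algebraic over the field generated by $E_0$ and the first of them. Hence the number of vertices minus the number of paths is at most $2k-2$. But this difference equals the number of edges, $2k-1$. So at most one codeword lies within $n-2k+1$ ins-del errors of $z$.

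Let $\bm c_f$ be that codeword, and let $t$ be the length of its longest common subsequence with $z$. Then $2t\ge|z|+2k-1$, so $t\ge2k-1\ge m$ and $t>|z|/2$. Thus $f$ is in the list of Theorem~\ref{thm:informal}. For each nonconstant list member, compute its longest common subsequence with $z$ from the fewer than $k|z|$ matching pairs, as a longest increasing subsequence \cite{HS}. For a constant member, count occurrences. This identifies $f$.
\end{proof}

\begin{remark}
For large $k$, the list size must be exponential in $1/\eps$ for every RS code. We use the subset-sum construction known from list recovery \cite{CZ}. Within a set of $m$ positions, choose $t=\lfloor m/(r+1)\rfloor$ disjoint subsets of size $r+1$. Let $g_i\ne0$ be a polynomial of degree $k-1$ that vanishes on the $k-1$ positions of the set outside the $i$th subset. Let $z$ consist of $m$ zeros and the $m$ values of $\sum_ig_i$. All $2^t$ subset sums of the $g_i$ are distinct and have overlap at least $m=|z|/2$ with $z$.
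\end{remark}

\section{Conclusion}\label{sec:con}
Over fields with $\log q=\poly(k)\log n$, suitably sampled RS codes can be list decoded efficiently from $(1+\eps)k$ unlabeled symbols. They can also be uniquely decoded at the half-Singleton bound. Two questions remain.
\begin{enumerate}
\item \textbf{Explicitness.} Condition (G3) asks for a point at which no small symbolic determinant vanishes. Does a weaker, explicitly achievable condition suffice for decoding up to capacity?
\item \textbf{Field size.} Can RS codes of constant rate be efficiently list decoded from deletions up to capacity over fields of size $\poly(n)$? Our deformations rely on a large extension degree, so this seems to need a different method.
\end{enumerate}

\end{document}
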